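\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Dr}{\mathsf{D}}
\newcommand{\Vo}{\mathsf{V}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pathwise Adjoints and the Stochastic Maximum Principle\\ for Square-Root Diffusions without the Feller Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

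\begin{document}
\maketitle

\begin{abstract}
Adjoint matching and the stochastic maximum principle (SMP) both differentiate the diffusion coefficient. For Wright--Fisher, Jacobi and Cox--Ingersoll--Ross dynamics, this derivative is infinite on a boundary that the process may visit infinitely often. We develop the first-order theory for such diffusions in any dimension, with corners and correlated noise. We assume that the coefficients have bounded continuous derivatives in the state, the control and the square roots of the functions defining the boundary, that the normal variance vanishes exactly to first order, and that the drift points strictly inward. Let $\delta>0$ be the infimum of the local Bessel dimensions on the boundary. We prove that solutions are differentiable in $L^p$, with respect to the control and to interior initial states, whenever
\[
1<p<p_*(\delta)=\frac{(2-\delta)^2}{4(1-\delta)}\qquad (p_*=\infty\text{ if }\delta\ge1).
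\]
This exponent, known for the scalar Bessel process, is sharp throughout the class: near any regular boundary point of local dimension $\delta_0<1$, the maximum of the tangent flow has no moment of order above $p_*(\delta_0)$. Since $p_*>1$, the pathwise adjoint is always unbiased. We deduce a first-order SMP that allows control in the diffusion. For reward fine-tuning, we show that the critical points of adjoint matching among bounded feedbacks of the same regularity are optimal. Unbiasedness does not imply finite variance. For the Wright--Fisher model with a Dirichlet$(\alpha_1,\dots,\alpha_n)$ prior, the adjoint matching regression loss is finite if $\min_i\alpha_i>\sqrt2-1$. If $\min_i\alpha_i<\sqrt2-1$, it is infinite at the zero control for almost every linear reward.
\end{abstract}

\section{Introduction}

Fine-tuning a generative diffusion toward a reward is a stochastic optimal control (SOC) problem. Adjoint matching \citep{AM} solves it by regressing the control on an adjoint computed along each simulated path, and the same idea underlies recent samplers \citep{AS}. \citet{DH} derived the method from the stochastic maximum principle (SMP) and extended it to state-dependent diffusion. They proved that their \emph{basic adjoint matching} (BAM) loss has the first variation of the control objective.

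Their extension was motivated by generative models built on Cox--Ingersoll--Ross (CIR) processes \citep{Richemond}, Jacobi processes \citep{Avdeyev} and geometric Brownian motion. Their theorem needs a $C^1$ diffusion coefficient, so it covers only the last of these. The first two behave near the boundary like
\begin{equation}\label{eq:besq}
\dd Y_t=\delta\,\dd t+2\sqrt{Y_t}\,\dd B_t,
\end{equation}
and the adjoint equation contains the coefficient $1/Y_t$. If the Feller condition $\delta\ge2$ fails, the process reaches zero and $\int \dd t/Y_t$ diverges there. It is then unclear whether a pathwise adjoint exists, whether it has a mean, and whether that mean is the gradient of the cost. The classical SMP \citep{Peng,YZ} excludes these models for the same reason.

For the scalar equation \eqref{eq:besq}, explicit formulas describe the derivative of the flow \citep{Altman}. Coupled systems have no such formulas and no comparison principle. Normal perturbations feed into tangential ones through a singular coefficient, and tangential ones feed back. Even a mean-square stability estimate, which is much less than differentiability, is available in \citet{DeBlassie} only for a smooth boundary, special coefficients and $\delta>2\sqrt2-2$.

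We treat multidimensional systems for every $\delta>0$, under Assumptions (A1)--(A3) below. These require bounded derivatives in the state and in the square roots, first-order degeneracy of the normal variance, and strictly inward drift. Our contributions are the following.

\begin{itemize}
\item \textbf{The pathwise adjoint exists (Theorem~\ref{thm:diff}).} Solutions are differentiable in $L^p$ for $1<p<p_*(\delta)$. The derivative is the unique solution of the linearized equation that satisfies an integrability condition at the boundary.

\item \textbf{The exponent is sharp (Theorem~\ref{thm:sharp}).} Moments of order above $p_*(\delta_0)$ are infinite near every regular boundary point of local dimension $\delta_0<1$, whatever the other coordinates do. In particular, DeBlassie's constant $2\sqrt2-2$ is the threshold for finite variance.

\item \textbf{A maximum principle (Theorem~\ref{thm:smp}).} The first variation of the cost has its Hamiltonian form, also when the control enters the diffusion. Optimal controls satisfy the variational inequality on compact convex control sets. If the diffusion is uncontrolled, they minimize the Hamiltonian on any compact control set.

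\item \textbf{Adjoint matching is exact (Theorem~\ref{thm:am} and Corollary~\ref{cor:simplex}).} For uncontrolled diffusion, BAM has the correct first variation. In reward fine-tuning, an admissible feedback is critical if and only if it is optimal. On the simplex, the regression target can nevertheless have infinite variance once a Dirichlet parameter is below $\sqrt2-1$.
\end{itemize}

\paragraph{Roadmap.} Section~\ref{sec:background} fixes the control problem and the class of diffusions. Section~\ref{sec:main} constructs the adjoint and determines its moments. Section~\ref{sec:connect} derives the SMP and the results on adjoint matching. Section~\ref{sec:examples} treats examples. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Stochastic Optimal Control Formulation}

Let $B$ be an $m$-dimensional Brownian motion, $X_0$ an independent bounded random variable, and $(\F_t)$ the augmented filtration that they generate. We minimize
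\begin{gather}
\J(u)=\E\Big[\int_0^T f(X_t,u_t,t)\,\dd t+g(X_T)\Big],\label{eq:cost}\\
\dd X_t=b(X_t,u_t,t)\,\dd t+\sigma(X_t,u_t,t)\,\dd B_t.\label{eq:sde}
\end{gather}
Fix a bounded open set $O\subset\R^k$. A control is \emph{admissible} if it is progressively measurable and takes values in a compact subset of $O$. The SMP Hamiltonian is
\[
\Ham(x,t;u,P,Q)=f(x,u,t)+\langle P,b(x,u,t)\rangle+\Tr\big(\sigma(x,u,t)^\top Q\big).
\]
\emph{Reward fine-tuning} is the case in which $O$ is a ball around the origin and
\begin{equation}\label{eq:kl}
b=b_0(x,t)+\sigma(x,t)u,\qquad \sigma=\sigma(x,t),\qquad f=f_0(x,t)+\tfrac12|u|^2 .
\end{equation}

\subsection{Square-Root Diffusions}

Let $h_1,\dots,h_n\in C^3_b(\R^d)$ and put
\[
E=\{x:h_i(x)\ge0\ \forall i\},\qquad E^\circ=\{x:h_i(x)>0\ \forall i\},\qquad r_i=\sqrt{h_i^+}.
\]
We call $E\setminus E^\circ$ the boundary and assume $X_0\in E$. A function $\phi(x,u,t)$ is \emph{root-smooth} if
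\[
\phi(x,u,t)=\hat\phi(x,r(x),u,t)
\]
for $x$ in a neighborhood of $E$ and $u\in O$. Here $\hat\phi$ is continuous on $\R^{d+n+k}\times[0,T]$ and has a bounded continuous gradient in $(x,r,u)$. We assume the following throughout.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,f$ are root-smooth, and $g\in C^1(\R^d)$ has a bounded gradient.
\item[(A2)] In a neighborhood of $E$ we have $\sigma^\top\nabla h_i=r_i\rho_i$. The functions $\rho_i$ and
$\beta_i:=\langle\nabla h_i,b\rangle+\frac12\Tr(\sigma\sigma^\top\nabla^2h_i)$ are bounded and root-smooth.
\item[(A3)] With infima taken over $i$, $u\in O$, $t\in[0,T]$ and $x\in E$ with $h_i(x)\le y$,
\[
\lim_{y\downarrow0}\,\inf|\rho_i|>0,\qquad \delta:=\lim_{y\downarrow0}\,\inf\frac{4\beta_i}{|\rho_i|^2}>0 .
\]
\end{itemize}

The process $Y_i=h_i(X)$ satisfies
\begin{equation}\label{eq:Y}
\dd Y_i=\beta_i\,\dd t+\sqrt{Y_i}\,\langle\rho_i,\dd B\rangle .
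\end{equation}
By comparison with \eqref{eq:besq}, $4\beta_i/|\rho_i|^2$ is the \emph{local Bessel dimension} of face $i$. No relation between the different vectors $\rho_i$ is required, and $\sigma\sigma^\top$ need not be elliptic in $E^\circ$.

\section{The Pathwise Adjoint up to the Boundary}\label{sec:main}

Fix an admissible control $u$ and its state process $X$. Write $G_l=\nabla_x\sigma_{\cdot l}$ for the Jacobian of the $l$-th column of $\sigma$. The linearization of \eqref{eq:sde} in a control direction $v$ is
\begin{equation}\label{eq:lin}
\dd\xi_t=(\nabla_xb\,\xi_t+\nabla_ub\,v_t)\,\dd t+\sum_{l=1}^m(G_l\xi_t+\nabla_u\sigma_{\cdot l}\,v_t)\,\dd B^l_t ,
\end{equation}
with coefficients evaluated at $(X_t,u_t,t)$. They are defined when $X_t\in E^\circ$, which will hold for almost every $t$. By a \emph{solution} of \eqref{eq:lin} on $[s,T]$ we mean a continuous adapted process that also satisfies
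\begin{equation}\label{eq:bc}
\int_s^T\frac{|\langle\nabla h_i(X_t),\xi_t\rangle|}{h_i(X_t)}\,\dd t<\infty\quad\text{a.s.},\qquad i=1,\dots,n.
\end{equation}
The corresponding perturbation of $r_i(X)$ is $\eta_i=\langle\nabla h_i(X),\xi\rangle/(2r_i(X))$. Condition \eqref{eq:bc} implies $\eta\in L^2(s,T)$. For root-smooth $\phi$ we have $\nabla_x\phi\,\xi=\nabla_x\hat\phi\,\xi+\nabla_r\hat\phi\,\eta$, so the integrals in \eqref{eq:lin} exist.

We write $\|\cdot\|_2$ and $\|\cdot\|_{2\vee p}$ for Lebesgue norms in time. Set $p_*(\delta)=(2-\delta)^2/(4(1-\delta))$ for $\delta<1$ and $p_*(\delta)=\infty$ for $\delta\ge1$. Then $p_*(\delta)>1$ for every $\delta>0$. For $p>1$, $x\in E^\circ$ and $e\in\R^d$ define
\[
w=\sqrt{1-1/p},\qquad |e|_x=|e|+\sum_{i}h_i(x)^{-w/2}\,|\langle\nabla h_i(x),e\rangle|,
\]
and put $|0|_x=0$ on the boundary.

\begin{theorem}[Differentiability]\label{thm:diff}
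Assume (A1)--(A3) and let $1<p<p_*(\delta)$. For every admissible $u$, equation \eqref{eq:sde} has a unique $E$-valued strong solution $X$, and $X_t\in E^\circ$ for almost every $(t,\omega)$.

Let $s\in[0,T)$ and let $v$ be bounded and progressively measurable. Let $e$ be a bounded $\F_s$-measurable vector that vanishes unless $\min_ih_i(X_s)\ge y$, for some constant $y>0$. Then \eqref{eq:lin} has exactly one solution with $\xi_s=e$, and
\begin{equation}\label{eq:xibound}
\E\Big[\sup_{s\le t\le T}|\xi_t|^p+\|\eta\|_2^p\Big]\le C\,\E\Big[|e|_{X_s}^p+\|v\|_{2\vee p}^p\Big],
\end{equation}
where $C$ depends only on $p$, $T$ and the coefficients. If $X^\e$ starts from $X_s+\e e$ at time $s$ and uses the control $u+\e v$, then
\begin{equation}\label{eq:conv}
\lim_{\e\to0}\E\bigg[\sup_{s\le t\le T}\Big|\frac{X^\e_t-X_t}{\e}-\xi_t\Big|^p+\Big\|\frac{r(X^\e)-r(X)}{\e}-\eta\Big\|_2^p\bigg]=0 .
\end{equation}
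\end{theorem}

The proof is in Appendix~\ref{app:diff}. Taking $v=0$ and letting $y\downarrow0$ defines, on $\{X_s\in E^\circ\}$, a matrix solution $\Phi_{s,t}$ with $\Phi_{s,s}=I$. We call it the \emph{tangent flow}. The \emph{pathwise adjoint} is
\begin{equation}\label{eq:adj}
a_s=\Phi_{s,T}^\top\nabla g(X_T)+\int_s^T\Phi_{s,t}^\top\nabla_xf(X_t,u_t,t)\,\dd t .
\end{equation}
By \eqref{eq:conv}, it is the $L^p$ derivative of the realized cost with respect to $X_s$. We set $a_s=0$ when $X_s\notin E^\circ$. Applying \eqref{eq:xibound} on events of $\F_s$ gives
\begin{equation}\label{eq:abound}
\E\big[|\langle a_s,e\rangle|^p\,\big|\,\F_s\big]\le C|e|_{X_s}^p,
\qquad\text{hence}\qquad
\E\int_0^T|a_s|\,\dd s<\infty,\quad \sup_s\E|\sigma^\top a_s|^p<\infty .
\end{equation}
The first consequence uses Lemma~\ref{lem:occ} with exponent $1-w/2$. The second uses $|\sigma^\top\nabla h_i|\le Cr_i$.

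Let $\tau_s$ be the first time $t\ge s$ with $X_t\notin E^\circ$. On $[s,\tau_s)$ the coefficients of \eqref{eq:lin} are locally bounded, so $\Phi_{s,t}$ is invertible. Uniqueness gives $\Phi_{t,\cdot}=\Phi_{s,\cdot}\Phi_{s,t}^{-1}$ on $\{t<\tau_s\}$, and therefore
\begin{equation}\label{eq:voc}
a_t=\Phi_{s,t}^{-\top}\Big(a_s-\int_s^t\Phi_{s,t'}^\top\nabla_xf\,\dd t'\Big),\qquad s\le t<\tau_s .
\end{equation}
Rational values of $s$ provide a jointly measurable version of $a$. Formula \eqref{eq:voc} is the variation-of-constants form of the first-order adjoint equation of \citet{DH}. Their equation thus holds on each excursion into $E^\circ$, and \eqref{eq:bc} determines how the excursions are joined.

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume (A1)--(A3) for coefficients that do not depend on $u$. Let $t_0\in(0,T)$, and let $x_0\in E$ be a regular boundary point: $h_i(x_0)=0$ for exactly one $i$, and $\nabla h_i(x_0)\ne0$. Suppose that $\delta_0=4\beta_i/|\rho_i|^2$, evaluated at $(x_0,t_0)$, is less than $1$. Let $p>p_*(\delta_0)$.
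\begin{enumerate}
\item[(i)] For all $(x,s)$ sufficiently close to $(x_0,t_0)$ with $x\in E^\circ$, the solution started from $X_s=x$ satisfies $\E\sup_{s\le t\le T}|\Phi_{s,t}|^p=\infty$.
\item[(ii)] If $E^\circ$ is connected and $\sigma\sigma^\top$ is positive definite on $E^\circ\times[0,T]$, this holds for all $x\in E^\circ$ and $s<t_0$.
\item[(iii)] If in addition $\nabla_xb$ is bounded on $E^\circ\times[0,T]$ and $f=0$, then $\E\int_0^T|\sigma^\top a_s|^p\,\dd s=\infty$ for all terminal costs $g$ outside a linear subspace that does not contain all linear functions.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\begin{remark}[Origin of the exponent]
For \eqref{eq:besq}, in the clock $\int\dd t/Y$, perturbations of $\sqrt Y$ grow at rate $(1-\delta)/2$. In the same clock, keeping $\log\sqrt Y$ from drifting to $-\infty$ costs relative entropy at rate $(1-\delta/2)^2/2$. The exponent $p_*$ is the ratio of the second rate to the first.
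\end{remark}

\section{Connecting the Adjoint to the Maximum Principle}\label{sec:connect}

The conditional mean of $a_t$ is the adjoint process of the SMP.

\begin{theorem}[Maximum principle]\label{thm:smp}
Assume (A1)--(A3) and let $u$ be admissible. There are progressively measurable processes $P,Q$ with $P_t=\E[a_t|\F_t]$ such that, on each interval $[s,\tau_s)$,
\begin{equation}\label{eq:bsde}
\dd P_t=-\nabla_x\Ham(X_t,t;u_t,P_t,Q_t)\,\dd t+Q_t\,\dd B_t .
\end{equation}
The process $\nabla_u\Ham(X_t,t;u_t,P_t,Q_t)$ is integrable on $[0,T]\times\Omega$. For every bounded progressively measurable $v$,
\begin{equation}\label{eq:var}
\frac{\dd}{\dd\e}\J(u+\e v)\Big|_{\e=0}=\E\int_0^T\big\langle\nabla_u\Ham(X_t,t;u_t,P_t,Q_t),v_t\big\rangle\,\dd t .
\end{equation}
Suppose that $u$ is optimal among controls with values in a compact set $U\subset O$. Then, for almost every $(t,\omega)$:
\begin{enumerate}
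\item[(i)] if $U$ is convex, then $\langle\nabla_u\Ham(X_t,t;u_t,P_t,Q_t),u'-u_t\rangle\ge0$ for all $u'\in U$;
\item[(ii)] if $\sigma$ does not depend on the control, then $u_t$ minimizes $\Ham(X_t,t;\cdot,P_t,Q_t)$ over $U$.
\end{enumerate}
\end{theorem}

We turn to feedback controls. An \emph{admissible feedback} is a root-smooth function $u(x,t)$ with values in a compact subset of $O$. It defines a \emph{closed-loop problem} with coefficients $b(x,u(x,t)+v,t)$, $\sigma(x,u(x,t)+v,t)$ and $f(x,u(x,t)+v,t)$, where the new control $v$ ranges over a small ball. This problem satisfies (A1)--(A3), and its value of $\delta$ is no smaller. A feedback therefore has two adjoints.
\begin{itemize}
\item The \emph{basic adjoint} $a_t$ is the adjoint of the closed-loop problem at $v=0$. It uses total derivatives in $x$, as in \citet{DH}.
\item The \emph{lean adjoint} $\tilde a_t$ is the adjoint of the original problem along $u_t=u(X_t,t)$. It does not involve $\nabla_xu$. Unlike the lean adjoint ODE for additive noise, it keeps the matrices $G_l$.
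\end{itemize}

Suppose that $\sigma$ does not depend on the control. Up to terms that do not involve the trained control, the BAM loss is $\int_0^T(f+\langle b,a_t\rangle)\,\dd t$, with the path and the adjoint held fixed. Its expected first variation in a direction $v(x,t)$ is
\begin{equation}\label{eq:bam}
\E\int_0^T\big\langle\nabla_uf+\nabla_ub^\top a_t,\;v(X_t,t)\big\rangle\,\dd t .
\end{equation}
We call $u$ \emph{critical} if \eqref{eq:bam} vanishes for all smooth compactly supported $v$, and \emph{lean-critical} if the same holds with $\tilde a$ in place of $a$. In the case \eqref{eq:kl}, completing the square gives the regression loss
\begin{equation}\label{eq:reg}
\frac12\,\E\int_0^T\big|u(X_t,t)+\sigma(X_t,t)^\top a_t\big|^2\,\dd t .
\end{equation}

\begin{theorem}[Adjoint matching]\label{thm:am}
Assume (A1)--(A3), with $\sigma$ independent of the control, and let $u$ be an admissible feedback.
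\begin{enumerate}
\item[(i)] For every bounded root-smooth $v(x,t)$, the derivative at $\e=0$ of the cost of the feedback $u+\e v$ equals \eqref{eq:bam}.
\item[(ii)] In the case \eqref{eq:kl}, the following are equivalent: $u$ is critical; $u$ is lean-critical; $u$ is optimal among all admissible controls. When they hold, the path law $\PP^u$ is the tilt of the uncontrolled law,
\begin{equation}\label{eq:tilt}
\frac{\dd\PP^u}{\dd\PP^{\mathrm{base}}}=\exp\Big(V(X_0)-\int_0^Tf_0(X_t,t)\,\dd t-g(X_T)\Big),
\end{equation}
where $V(X_0)$ is the expected cost given $X_0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:smp}.

\section{Examples}\label{sec:examples}

\subsection{The simplex}

The Wright--Fisher diffusion with $n\ge2$ types and stationary law Dirichlet$(\alpha_1,\dots,\alpha_n)$ is
\begin{equation}\label{eq:wf}
\dd X^i=\tfrac12\Big(\alpha_i-X^i\sum_j\alpha_j\Big)\dd t+\sum_{j\ne i}\sqrt{X^iX^j}\,\dd B^{ij},\qquad B^{ji}=-B^{ij},
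\end{equation}
where the $B^{ij}$ with $i<j$ are independent. For $n=2$ it is the Jacobi process. We use the first $n-1$ coordinates and take $h_i=\psi(x_i)$, where $\psi\in C_b^3$ is nondecreasing and equals the identity on $[-1,2]$. Then $|\rho_i|^2=1-x_i$ on the simplex.

A control $\sigma u$ changes $\beta_i$ by $O(r_i)$. Hence fine-tuning \eqref{eq:wf}, with costs as in (A1), satisfies our assumptions with $\delta=2\min_i\alpha_i$. The interior is connected, the diffusion is elliptic there, and the base drift is affine. Combining \eqref{eq:abound} with Theorem~\ref{thm:sharp} gives the following.

\begin{corollary}\label{cor:simplex}
Consider the fine-tuning problem \eqref{eq:kl} with base process \eqref{eq:wf}, and let $\alpha=\min_i\alpha_i>0$. Then Theorem~\ref{thm:am} applies. Put $p_*=(1-\alpha)^2/(1-2\alpha)$ if $\alpha<1/2$, and $p_*=\infty$ otherwise.
\begin{enumerate}
\item[(i)] If $1<p<p_*$, then $\E\int_0^T|\sigma^\top a_t|^p\,\dd t<\infty$ for every admissible feedback.
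\item[(ii)] If $p>p_*$, $u=0$ and $f_0=0$, this quantity is infinite for almost every linear $g$.
\end{enumerate}
In particular, the loss \eqref{eq:reg} is finite if $\alpha>\sqrt2-1$. If $\alpha<\sqrt2-1$, it is infinite at $u=0$, $f_0=0$ for almost every linear $g$.
\end{corollary}

The boundary is already attained when $\alpha<1$, so boundary visits alone do not destroy any moment. Admissible optimal feedbacks exist, for example, if $f_0=0$, $e^{-g}$ is a positive polynomial on the simplex, and $O$ is large enough. In that case $\E^{\mathrm{base}}[e^{-g(X_T)}|X_t=x]$ is a positive polynomial in $x$, and the optimal feedback is $\sigma^\top$ applied to its logarithmic gradient.

\subsection{Correlated CIR processes}

Consider $\dd X^i=(u^i-\lambda_iX^i)\,\dd t+\sqrt{X^i}\,\langle c_i,\dd B\rangle$ on the orthant, with arbitrary nonzero vectors $c_i$ and $O=(u_-,u_+)^d$, where $u_->0$. Take $h_i=\psi(x_i)$, with $\psi$ smooth, nondecreasing, equal to the identity near zero and constant near $\pm\infty$. The assumptions on the dynamics hold with $\delta=\min_i4u_-/|c_i|^2$, so Theorem~\ref{thm:smp} applies however small $u_-$ is. Assumption (A1) does exclude the drift $\sqrt{x_i}\,u^i$ on the whole orthant, because its derivative in $u$ is unbounded at infinity.

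\section{Related work}

\paragraph{Adjoint matching.} The basic and lean adjoints are due to \citet{AM}, and their Hamiltonian form to \citet{DH}. Later extensions cover mean-field control with deterministic nondegenerate noise \citep{Sun} and sampling on embedded manifolds \citep{Mosso}.

\paragraph{Scalar square-root processes.} \citet{Vostrikova} studies the regularity of the Bessel flow, and \citet{AE} the Malliavin derivative of the CIR process. \citet{Altman} treats Bessel processes of all nonnegative dimensions. He found the exponent $p_*$ as the integrability threshold of the martingale in their Bismut--Elworthy--Li formula. The exponent is therefore not new. Theorems~\ref{thm:diff} and~\ref{thm:sharp} show that it also governs coupled systems with variable coefficients and corners.

\paragraph{Multidimensional square-root processes.} \citet{ABBP} prove uniqueness in law on the orthant, and \citet{EM} develop the regularity theory of the generators. Results on laws do not control pathwise derivatives. The closest pathwise work concerns uniqueness on balls and smooth domains \citep{Swart,DeBlassie,LP}; see also \citet{GM} for the simplex and \citet{XX} for catalytic systems. We take from \citet{DeBlassie} the idea of comparing powers $Y^q$, together with inequality \eqref{eq:cs}. For $p=2$ our power $q$ is his. To reach $p<2$ and to handle corners, we smooth $|Y^q-Y'^q|^p$ at a scale that shrinks at the boundary, and we absorb the resulting error with a separate corrector. Pathwise uniqueness follows from the resulting estimate, and we use it to set up the control problem.

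\paragraph{Stochastic control side.} \citet{MT} define the adjoint through the flow to obtain an SMP for measurable drift and additive noise. In our setting the singularity is in the diffusion coefficient. The proof of Theorem~\ref{thm:am} uses the perturbation of the driving noise introduced by \citet{Bismut}.

\section{Conclusion}

For square-root diffusions satisfying (A1)--(A3), the pathwise adjoint exists, gives the correct gradient and yields a maximum principle. Its moments are governed by the Bessel dimension of the boundary. In particular, a sparse Dirichlet prior can make the adjoint matching target heavy-tailed while leaving it unbiased. We have not treated the endpoint $p=p_*$, the case $\delta=0$, second-order adjoints or time discretization.

\appendix

\section{Proof of Theorem~\ref{thm:diff}: Differentiability}\label{app:diff}

For an It\^o process we write $\dd Z=\Dr Z\,\dd t+\Vo Z\,\dd B$. The constants $c,C>0$ may change from line to line, and $\asymp$ means comparability up to such constants. This appendix is valid for any filtration, satisfying the usual conditions, in which $B$ is a Brownian motion. Initial values are assumed to have all moments. By linear growth, $\sup_t|X_t|$ then has all moments as well.

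Given $p>1$ and $w=\sqrt{1-1/p}$, set
\begin{equation}\label{eq:exps}
z=1-w,\qquad q=1-\frac w2=\frac{1+z}{2},\qquad \gamma=pz=\frac1{1+w},\qquad \delta_p=\frac{2w}{1+w}=2(1-\gamma).
\end{equation}
Then $\frac12<\gamma<q<1$. The conditions $p<p_*(\delta)$, $\delta_p<\delta$ and $\gamma>1-\delta/2$ are equivalent. We use three lemmas, proved after the theorem.

\begin{lemma}[Time near the boundary]\label{lem:occ}
Let $X$ be an $E$-valued solution, $Y=h_i(X)$, and $\max(\frac12,1-\frac\delta2)<\ell<1$. Then $\E\int Y^{\ell-1}\dd t\le C$, and $Y^\ell$ is an It\^o process with
\[
\Dr Y^\ell=\ell Y^{\ell-1}\big(\beta_i-\tfrac{1-\ell}2|\rho_i|^2\big)\ge cY^{\ell-1}-C,\qquad \Vo Y^\ell=\ell Y^{\ell-1/2}\rho_i .
\]
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Let $1<p<p_*(\delta)$. Let $X,X'$ be $E$-valued solutions on $[s,T]$ with admissible controls $u,u'$, and put $Y_i=h_i(X)$, $Y_i'=h_i(X')$. Then
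\begin{multline*}
\E\bigg[\sup_t|X_t-X'_t|^p+\|r(X)-r(X')\|_2^p+\sum_i\int_s^T\frac{|Y_i^q-Y_i'^q|^p}{Y_i+Y_i'}\,\dd t\bigg]\\
\le C\,\E\Big[|X_s-X'_s|^p+\sum_i|h_i(X_s)^q-h_i(X'_s)^q|^p+\|u-u'\|_{2\vee p}^p\Big].
\end{multline*}
\end{lemma}

\begin{lemma}[Uniqueness for the linearization]\label{lem:uniq}
A solution of \eqref{eq:lin} with $v=0$ and $\xi_s=0$ vanishes identically.
\end{lemma}

We also use a standard compactness principle \citep{JM,GK}. A tight sequence $Z^j$ of continuous adapted processes has a subsequence that converges stably in law. The limit $Z$ is adapted on an extension of the filtered space in which $B$ is still a Brownian motion. If $\phi(\omega,t,\cdot)$ is progressively measurable, continuous and uniformly of linear growth, then the integrals of $\phi(Z^j)$ against $\dd t$ and $\dd B$ converge jointly with $Z^j$ to those of $\phi(Z)$.

\paragraph{Step 1: the state equation.} Extend the coefficients to $\R^d$ through $\hat b$ and $\hat\sigma$. The Euler approximations are tight, and their stable limits solve \eqref{eq:sde}.

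These limits stay in $E$. At a first exit time, each $i$ with $Y_i=0$ would have $\beta_i>0$ for a short time. By \eqref{eq:Y}, read with $\sqrt{Y_i^+}$, the process $(Y_i^-)^3$ would be nonincreasing during that time, so no exit could occur.

Lemma~\ref{lem:stab} gives pathwise uniqueness. Applying compactness to pairs of Euler approximations shows that they are Cauchy in probability, so a strong solution exists. By Lemma~\ref{lem:occ}, it spends zero time on the boundary.

\paragraph{Step 2: bounds on difference quotients.} For small $\e\neq0$ put
\[
\xi^\e=\frac{X^\e-X}{\e},\qquad \eta^\e=\frac{r(X^\e)-r(X)}{\e},\qquad \chi_i^\e=\frac{|Y_i^\e-Y_i|}{|\e|\,(Y_i^\e+Y_i)} .
\]
By Lemma~\ref{lem:stab}, $\sup_t|\xi^\e_t|$ and $\|\eta^\e\|_2$ are bounded in $L^p(\Omega)$ for every $p<p_*$. For each $\ell>0$,
\begin{equation}\label{eq:pow}
|y^\ell-y'^\ell|\asymp|y-y'|\,(y+y')^{\ell-1}\qquad(y,y'>0).
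\end{equation}
Choose $p_1\in(1,p_*)$ with $p_1\le4/3$. The associated exponent $q$ satisfies $p_1q\le1$. Hence \eqref{eq:pow} and the last term on the left in Lemma~\ref{lem:stab} show that $\chi_i^\e$ is bounded in $L^{p_1}(\dd t\,\dd\PP)$. Moreover,
\[
(\eta_i^\e)^2\le C\chi_i^\e\,\sup_t|\xi^\e_t| .
\]
This has two consequences.
\begin{enumerate}
\item[(a)] The $L^{p_1}(\dd t)$ norms of $|\Dr\xi^\e|^2+|\Vo\xi^\e|^2\le C(1+|\xi^\e|^2+|\eta^\e|^2)$ are bounded in probability. By stopping and Kolmogorov's criterion, the family $(\xi^\e)$ is tight.
\item[(b)] As $\kappa\downarrow0$, $\int(\eta^\e_i)^2\mathbf 1_{\{Y_i\le\kappa\}}\dd t\to0$ in probability, uniformly in $\e$. Indeed, $\chi_i^\e$ is uniformly integrable and the measure of $\{Y_i\le\kappa\}$ tends to zero.
\end{enumerate}
Taylor's formula gives a third fact.
\begin{enumerate}
\item[(c)] Fix $\kappa>0$. Uniformly on $\{t:Y_i>\kappa\}$, the differences $\eta_i^\e-\langle\nabla h_i,\xi^\e\rangle/(2r_i)$ and $\chi_i^\e-|\langle\nabla h_i,\xi^\e\rangle|/(2Y_i)$ tend to zero in probability.
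\end{enumerate}

\paragraph{Step 3: passage to the limit.} For a continuous adapted $\xi$, let $\eta^{[\kappa]}_i=\mathbf 1_{\{Y_i>\kappa\}}\langle\nabla h_i,\xi\rangle/(2r_i)$ and
\[
I_\kappa(\xi)_t=e+\int_s^t\nabla\hat b\,(\xi,\eta^{[\kappa]},v)\,\dd t'+\sum_l\int_s^t\nabla\hat\sigma_{\cdot l}\,(\xi,\eta^{[\kappa]},v)\,\dd B^l .
\]
The gradients are taken in $(x,r,u)$ and evaluated along $(X,r(X),u)$. By the mean value formula, $\xi^\e$ is given by the same expression with $(\xi^\e,\eta^\e,v)$ and averaged gradients. The averaged gradients converge uniformly in $t$, in probability. Together with (b) and (c), this gives
\begin{equation}\label{eq:approx}
\lim_{\kappa\downarrow0}\limsup_{\e\to0}\E\Big[1\wedge\sup_t|\xi^\e_t-I_\kappa(\xi^\e)_t|\Big]=0 .
\end{equation}

Let $\xi$ be a stable limit point of $\xi^\e$. By (c) and Fatou's lemma,
\[
\E\int_s^T\mathbf 1_{\{Y_i>\kappa\}}\frac{|\langle\nabla h_i,\xi\rangle|}{Y_i}\,\dd t
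\]
is bounded uniformly in $\kappa$. So $\xi$ satisfies \eqref{eq:bc}, and $\eta^{[\kappa]}\to\eta$ in $L^2(s,T)$. For fixed $\kappa$ the coefficients of $I_\kappa$ are bounded, so we may pass to the limit in \eqref{eq:approx}. It follows that $\xi$ solves \eqref{eq:lin}.

Apply this argument to pairs $(\xi^{\e_j},\xi^{\e_j'})$ with $\e_j,\e_j'\to0$. The two components of any limit agree by Lemma~\ref{lem:uniq}. Hence $\xi^\e$ converges uniformly, in probability, to the unique solution. By (b) and (c), also $\|\eta^\e-\eta\|_2\to0$ in probability. The bounds for an exponent between $p$ and $p_*$ upgrade this to \eqref{eq:conv}. Finally, dividing the estimate of Lemma~\ref{lem:stab} by $|\e|^p$ and letting $\e\to0$ gives \eqref{eq:xibound}. \qed

\subsection{Proof of Lemma~\ref{lem:occ}}

For $\kappa\in(0,1)$, Assumption (A3) and $\delta/4>(1-\ell)/2$ give
\[
\Dr(Y+\kappa)^\ell=\ell(Y+\kappa)^{\ell-1}\Big(\beta_i-\frac{1-\ell}2\,\frac{Y}{Y+\kappa}|\rho_i|^2\Big)\ge c(Y+\kappa)^{\ell-1}-C .
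\]
Since $Y$ is bounded, taking expectations and letting $\kappa\downarrow0$ bounds $\E\int Y^{\ell-1}\dd t$. The drift above is dominated by $CY^{\ell-1}$, and the diffusion coefficient is bounded because $\ell>\frac12$. So we can let $\kappa\downarrow0$ in It\^o's formula. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Choose $\delta'\in(\delta_p,\delta)$ and $y_0>0$ such that $4\beta_i\ge\delta'|\rho_i|^2$ and $|\rho_i|\ge c$ where $h_i\le y_0$. For $\e>0$ put
\[
F=|u-u'|,\qquad A_t=\Big(\e^2+|X_t-X_t'|^2+\int_s^tF^2\Big)^{1/2},\qquad N=A+|r(X)-r(X')|+F,
\]
and $\mathcal N=A^{p-2}N^2+N^p$. The values of a root-smooth function at $(X,u)$ and $(X',u')$ differ by at most $CN$. Hence
\begin{equation}\label{eq:A}
|\Vo A|\le CN,\qquad|\Dr A|\le CN^2/A .
\end{equation}
For each face, dropping the index $i$, define
\[
S=Y+Y',\qquad D=Y^q-Y'^q,\qquad K=S^zA,\qquad\Theta=(D^2+K^2)^{1/2} .
\]
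The process $S$ is bounded, and $Y,Y'>0$ for almost every $t$. The constants below do not depend on $\e$ unless stated otherwise.

\paragraph{Step 1: the normal direction.} We claim that
\begin{equation}\label{eq:normal}
D\,\Dr D+\frac{p-1}2|\Vo D|^2\le-c\,\frac{D^2}S+CS^zN^2,\qquad|\Vo D|^2\le C\Big(\frac{D^2}S+S^zN^2\Big).
\end{equation}
By symmetry we may assume $Y'\le Y$. If $Y'>y_0$, then $S\asymp1$ and $|D|+|\Dr D|+|\Vo D|\le CN$, which gives the claim.

Let $Y'\le y_0$, and let $\beta',\rho'$ denote the values at $(X',u')$. Lemma~\ref{lem:occ} gives
\begin{align*}
\Dr D&=\mu_0+O(S^{q-1}N),&\mu_0&=q\big(\beta'-\tfrac w4|\rho'|^2\big)\big(Y^{q-1}-Y'^{q-1}\big),\\
\Vo D&=\nu_0+O(S^{q-1/2}N),&\nu_0&=q\rho'\big(Y^{q-1/2}-Y'^{q-1/2}\big).
\end{align*}
On $[Y',Y]$ we have $(\int y^{q-3/2})^2\le\int y^{q-1}\int y^{q-2}$ by the Cauchy--Schwarz inequality. That is,
\begin{equation}\label{eq:cs}
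(Y^q-Y'^q)(Y'^{q-1}-Y^{q-1})\ge\frac{q(1-q)}{(q-1/2)^2}\big(Y^{q-1/2}-Y'^{q-1/2}\big)^2 .
\end{equation}
Since $\delta'>\delta_p>w$, it follows that
\[
-D\mu_0\ge\frac{w(\delta'-w)}{2(1-w)^2}\,|\nu_0|^2,\qquad\text{while}\qquad\frac{w(\delta_p-w)}{(1-w)^2}=\frac{w^2}{1-w^2}=p-1 .
\]
Thus $D\mu_0+\frac{p-1}2|\nu_0|^2\le-c|\nu_0|^2$. By \eqref{eq:pow}, $|\nu_0|^2\asymp D^2/S$. Young's inequality for the remainders, with $2q-1=z$, proves \eqref{eq:normal}.

\paragraph{Step 2: the smoothed power.} We first check that It\^o's formula holds for $\Theta^p$ with no contribution from $\{S=0\}$. Replace $K$ by $(S+\kappa)^zA$, and call the resulting process $\Theta_\kappa$. On a fixed path, $A\ge\e$, $N$ is bounded, and $|D|\le S^q\le CS^z$. Hence $\Theta_\kappa\asymp(S+\kappa)^z$, with constants that depend on the path and on $\e$ but not on $\kappa$. With constants of the same kind,
\[
|\Dr\Theta_\kappa^p|\le C(Y^{\gamma-1}+Y'^{\gamma-1}),\qquad|\Vo\Theta_\kappa^p|\le C,
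\]
because $pz=\gamma\in(\frac12,q)$. Lemma~\ref{lem:occ} and dominated convergence allow us to let $\kappa\downarrow0$. Therefore
\[
\Dr\Theta^p=p\Theta^{p-2}\Big[D\,\Dr D+K\,\Dr K+\frac{|\Vo D|^2+|\Vo K|^2}2+\frac{p-2}2\,\frac{|D\,\Vo D+K\,\Vo K|^2}{\Theta^2}\Big],
\]
where $\Dr K$ and $\Vo K$ denote the expressions given by It\^o's formula on $\{S>0\}$.

From $|\Dr S|\le C$, $|\Vo S|\le C\sqrt S$ and \eqref{eq:A} we get
\[
|K\,\Dr K|+|\Vo K|^2\le C\big(K^2/S+S^zN^2\big).
\]
By \eqref{eq:normal}, $K^2\Theta^{-2}|\Vo D|^2$ obeys the same bound. Moreover,
\[
\frac{|D\,\Vo D+K\,\Vo K|^2}{\Theta^2}=|\Vo D|^2+O\Big(\frac{K^2}{\Theta^2}|\Vo D|^2+|\Vo D||\Vo K|+|\Vo K|^2\Big).
\]
Using \eqref{eq:normal}, Young's inequality and $D^2=\Theta^2-K^2$, we find
\[
\Dr\Theta^p\le\Theta^{p-2}\big[-c\,\Theta^2/S+CK^2/S+CS^zN^2\big].
\]
If $p\le2$, we use $\Theta^{p-2}\le K^{p-2}$ in the two positive terms. They are then at most $CK^p/S+CS^{z(p-1)}A^{p-2}N^2$. If $p>2$, Young's inequality bounds them by $\frac c2\Theta^p/S+CK^p/S+CS^{pq-1}N^p$, and $pq>1$. In both cases,
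\begin{equation}\label{eq:theta}
\Dr\Theta_i^p\le-c\,\Theta_i^p/S_i+CS_i^{\gamma-1}A^p+C\mathcal N .
\end{equation}

\paragraph{Step 3: the corrector.} Let $\Pi=\sum_i(Y_i^\gamma+Y_i'^\gamma)$, and choose a constant $M$ with $\Pi\le M-1$. By Lemma~\ref{lem:occ}, $\Dr\Pi\ge c\sum_iS_i^{\gamma-1}-C$ and $|\Vo\Pi|\le C$. With \eqref{eq:A}, this gives
\[
\Dr\big(A^p(M-\Pi)\big)\le-cA^p\sum_iS_i^{\gamma-1}+C\mathcal N .
\]
For a large constant $\lambda$, the process $\mathcal V=\lambda A^p(M-\Pi)+\sum_i\Theta_i^p$ therefore satisfies
\begin{equation}\label{eq:V}
\Dr\mathcal V\le-c\sum_i\Theta_i^p/S_i+C\mathcal N .
\end{equation}

\paragraph{Step 4: absorbing the coupling.} Write $\Delta_i=|r_i(X)-r_i(X')|$. We have
\[
\Delta_i^2\le|Y_i-Y_i'|^2/S_i,\qquad|Y_i-Y_i'|\le CA,\qquad|Y_i-Y_i'|\le CS_i^{1-q}\Theta_i .
\]
If $p\le2$, then $\mathcal N\le2A^{p-2}N^2$ and $A^{p-2}\Delta_i^2\le CS_i^{p(1-q)-1}\Theta_i^p$. If $p>2$, then $\mathcal N\le2N^p$ and $\Delta_i^p\le CS_i^{-\gamma/2}\Theta_i^p$. In both cases the exponent of $S_i$ exceeds $-1$. So for every $c'>0$,
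\[
\mathcal N\le c'\sum_i\Theta_i^p/S_i+C_{c'}\mathcal V+C\mathcal R,
\]
where $\mathcal R=A^{p-2}F^2$ for $p\le2$ and $\mathcal R=F^p$ for $p>2$. Since $A_t^2\ge\int_s^tF^2$, we have $\int_s^T\mathcal R\le C\|F\|^p_{2\vee p}$. Taking $c'$ small, we obtain from \eqref{eq:V}
\[
\Dr\mathcal V+\mathcal N+c\sum_i\Theta_i^p/S_i\le C\mathcal V+C\mathcal R .
\]

\paragraph{Step 5: conclusion.} Put $\mathcal B=\E\mathcal V_s+\E\|F\|^p_{2\vee p}$. Localization and Gr\"onwall's inequality give
\[
\E\int_s^T\Big(\mathcal N+\sum_i\Theta_i^p/S_i\Big)\dd t\le C\mathcal B .
\]
By \eqref{eq:A} and the Burkholder--Davis--Gundy inequality,
\[
\E\sup_tA_t^p\le C\mathcal B+C\,\E\Big[\big(\sup_tA_t^p\big)^{1/2}\Big(\int_s^T\mathcal N\Big)^{1/2}\Big],
\]
so $\E\sup_tA_t^p\le C\mathcal B$. Finally, $\|N\|_2^p\le C(\sup_tA_t^p+\int\mathcal N)$. For $p\le2$ this follows from $\int N^2\le\sup_tA_t^{2-p}\int\mathcal N$, and for $p>2$ from H\"older's inequality. Letting $\e\downarrow0$ proves the lemma. \qed

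\subsection{Proof of Lemma~\ref{lem:uniq}}

Let $\mathcal L$ be the generator of \eqref{eq:sde} with the control frozen. For $\phi\in C^3$ and a solution of \eqref{eq:lin} with $v=0$, It\^o's product rule gives
\begin{equation}\label{eq:chain}
\dd\langle\nabla\phi(X),\xi\rangle=\langle\nabla_x\mathcal L\phi,\xi\rangle\,\dd t+\big\langle\nabla_x(\sigma^\top\nabla\phi)\,\xi,\dd B\big\rangle .
\end{equation}
In this proof, put $D_i=\langle\nabla h_i(X),\xi\rangle=2r_i\eta_i$ and $N^2=|\xi|^2+|\eta|^2$. Then
\begin{equation}\label{eq:linbounds}
|\Dr\xi|+|\Vo\xi|+|\Dr D_i|\le CN,\qquad\Vo D_i=\eta_i\rho_i+O(r_iN).
\end{equation}

\paragraph{Step 1: localization.} Suppose that $\tau=\inf\{t:\xi_t\ne0\}$ is less than $T$ with positive probability. We condition on a suitable event of $\F_\tau$ and shift time. We may then assume that $\tau=0$ and that, for a fixed set $I$ and a fixed $y\in(0,1)$, the horizon is at least $y$, $Y_i(0)=0$ for $i\in I$, and $Y_j(0)\ge2y$ for $j\notin I$.

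Let $y_0$ be such that $|\rho_i|\ge c$ where $h_i\le y_0$. Let $\zeta>0$ be the first time at which $Y_i=y_0$ for some $i\in I$, or $Y_j=y$ for some $j\notin I$, or $\sum_i\int_0^t|D_i|/Y_i=1$. Let $\tau_\e$ be the first time at which $\sup_{[0,t]}|\xi|^2+\int_0^tN^2=\e^2$. Fix $t\in(0,y)$ and put $\theta=t\wedge\zeta\wedge\tau_\e$. The constants below do not depend on $t$ or $\e$.

\paragraph{Step 2: an $L^1$ bound.} Fix $i\in I$ and drop the index. For $\lambda,\kappa>0$ let $Y_\kappa=Y+\kappa$ and $\Theta=(D^2+\lambda^2Y_\kappa^2)^{1/2}$. The Hessian of this function of $(D,Y)$ has rank one, and \eqref{eq:linbounds} gives
\[
\Dr\Theta\le C(N+\lambda)+\frac{\lambda^2}{2\Theta^3}\,|Y_\kappa\Vo D-D\,\Vo Y|^2
\le C\Big(N+\lambda+\frac{\lambda^2Y_\kappa^2D^2}{Y\Theta^3}+\frac{N^2}\lambda\Big).
\]
The third term in the last bracket is at most $2\lambda$ if $Y>\kappa$, and it is always at most $|D|/Y$. By the definition of $\zeta$, the contribution of $\{Y\le\kappa\}$ vanishes in expectation as $\kappa\downarrow0$. Hence $\E|D_\theta|\le C(\lambda t+\e^2/\lambda)$. The choice $\lambda=\e/\sqrt t$ gives $\E|D_\theta|\le C\e\sqrt t$.

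\paragraph{Step 3: contradiction.} Since $|D|\le C\e$ up to time $\theta$,
\[
\E\int_0^\theta|\Vo D|^2=\E D_\theta^2-2\,\E\int_0^\theta D\,\Dr D\le C\e^2\sqrt t .
\]
Also $\E\sup_{[0,t]}Y_i\le C\sqrt t$. So \eqref{eq:linbounds} yields $\E\int_0^\theta\eta_i^2\le C\e^2\sqrt t$ for $i\in I$. For $j\notin I$ we have $|\eta_j|\le C|\xi|\le C\e$ up to time $\theta$. With Doob's inequality, we conclude that
\[
\E\Big[\sup_{[0,\theta]}|\xi|^2+\int_0^\theta N^2\Big]\le C\e^2\sqrt t,\qquad\text{hence}\qquad\PP(\tau_\e\le t\wedge\zeta)\le C\sqrt t .
\]
As $\e\downarrow0$ we have $\tau_\e\downarrow\tau=0$, so this probability tends to one. That is impossible for small $t$. \qed

\section{Proof of Theorem~\ref{thm:sharp}: Sharpness}\label{app:sharp}

Drop the index $i$. Since $p(1-\delta_0)>(1-\delta_0/2)^2$, we can fix $\mu>0$ such that
\begin{equation}\label{eq:rate}
\mu_1:=p\Big(\frac{1-\delta_0}2-4\mu\Big)-\frac12\Big(1-\frac{\delta_0}2\Big)^2-\mu>0 .
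\end{equation}
In particular, $\mu<(1-\delta_0)/8$. Choose a bounded neighborhood $\mathcal O$ of $(x_0,t_0)$ in $E\times(0,T)$ on which $|4\beta/|\rho|^2-\delta_0|\le\mu$, and on which $|\rho|$, $|\nabla h|$ and the other $h_j$ are bounded below.

\paragraph{Step 1: the equations near the face.} Start from $X_s=x$. Let $R=r(X)$, $R_0=r(x)$, $\xi_t=\Phi_{s,t}\nabla h(x)$, $\eta=\langle\nabla r(X),\xi\rangle$ and $Z=(\eta,\xi)$. For small $R_0$ we have $|Z_s|\le2\eta_s$. Put
\[
\dd M=\frac{\langle\rho,\dd B\rangle}{2R},\qquad\dd\Lambda=\dd\langle M\rangle=\frac{|\rho|^2}{4R^2}\,\dd t,\qquad\hat\delta=\frac{4\beta}{|\rho|^2},
\]
with $M_s=\Lambda_s=0$. In $\mathcal O$, while $R>0$, equations \eqref{eq:Y} and \eqref{eq:chain} give
\begin{align*}
\dd\log R&=\dd M-(1-\hat\delta/2)\,\dd\Lambda,\\
\dd\eta&=\tfrac12(1-\hat\delta)\,\eta\,\dd\Lambda+O(|Z|/R)\,\dd t+O(|Z|)\,\dd B,\\
\dd\xi&=O(|Z|)\,\dd t+O(|Z|)\,\dd B .
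\end{align*}
In particular, $R$ cannot reach zero while $\Lambda$ stays bounded.

\paragraph{Step 2: a change of measure.} Fix $L>0$. Let $\theta$ be the first time at which $\Lambda=L$, or $(X_t,t)$ leaves $\mathcal O$, or $\int_s^t\dd t'/R=2C_1R_0$. The constant $C_1$ is chosen below. Since $R$ is bounded, $\theta-s\le CR_0$. Put $\nu=1-\delta_0/2-2\mu\in(0,1)$ and
\[
\frac{\dd\QQ}{\dd\PP}=\exp\Big(\nu M_\theta-\frac{\nu^2}2\Lambda_\theta\Big).
\]
Under $\QQ$ and up to time $\theta$, we have $M-\nu\Lambda=W_\Lambda$ for a Brownian motion $W$, and $\dd B=\dd\tilde B+O(1/R)\,\dd t$ for a Brownian motion $\tilde B$. The drift of $\log R$ per unit of $\Lambda$ lies in $[-3\mu,-\mu]$.

Choose $K_0$, depending only on $\mu$, such that the event $\Omega_1=\{|W_\lambda|\le K_0+\mu\lambda/2\text{ for all }\lambda\}$ has probability at least $3/4$. On $\Omega_1$, up to time $\theta$,
\[
R_0e^{-K_0-7\mu\Lambda/2}\le R\le R_0e^{K_0-\mu\Lambda/2},\qquad\int\frac{\dd t}R=\int\frac{4R}{|\rho|^2}\,\dd\Lambda\le C_1R_0 .
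\]
This defines $C_1$, independently of $L$ and $x$. The third stopping rule is thus not triggered on $\Omega_1$.

\paragraph{Step 3: the other coordinates.} Let $\tilde Z=(\tilde\eta,\tilde\xi)=Z\exp(-\frac12\int(1-\hat\delta)\,\dd\Lambda)$. Then
\[
\dd\tilde Z=-\tfrac12(1-\hat\delta)\,(0,\tilde\xi)\,\dd\Lambda+O(|\tilde Z|/R)\,\dd t+O(|\tilde Z|)\,\dd\tilde B .
\]
The first term decreases $|\tilde Z|$, because $\hat\delta<1$, and it does not act on $\tilde\eta$. Both $\theta-s$ and $\int_s^\theta\dd t/R$ are at most $CR_0$. For small $R_0$, the Burkholder--Davis--Gundy inequality therefore gives
\[
\E^\QQ\sup_{t\le\theta}|\tilde Z_t|^2\le C\eta_s^2,\qquad\E^\QQ|\tilde\eta_\theta-\eta_s|^2\le CR_0\eta_s^2,\qquad\E^\QQ\sup_{t\le\theta}|X_t-x|^2\le CR_0,
\]
uniformly in $L$. So if $(x,s)$ is close enough to $(x_0,t_0)$, then for every $L$ the event
\[
\Omega_1\cap\{\Lambda_\theta=L\}\cap\{\tilde\eta_\theta\ge\eta_s/2\}
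\]
has $\QQ$-probability at least $1/2$. On this event, with $c$ independent of $L$,
\[
|\xi_\theta|\ge cR_\theta\eta_\theta\ge c\,e^{((1-\delta_0)/2-4\mu)L},\qquad\frac{\dd\PP}{\dd\QQ}=e^{-\nu W_L-\nu^2L/2}\ge c\,e^{-((1-\delta_0/2)^2/2+\mu)L}.
\]
By \eqref{eq:rate}, $\E\sup_t|\xi_t|^p\ge ce^{\mu_1L}$. Letting $L\to\infty$ proves (i).

\paragraph{Step 4: parts (ii) and (iii).} Under the hypotheses of (ii), the support theorem for locally elliptic diffusions \citep{SV} applies. With positive probability, the process stays in $E^\circ$ on $[s,t_0]$ and arrives at a point covered by (i). On that event $\Phi_{s,t_0}$ is invertible and $\Phi_{s,t}=\Phi_{t_0,t}\Phi_{s,t_0}$. Conditioning on $\F_{t_0}$ proves (ii).

For (iii), let $\dot\Gamma_t=-\Gamma_t\nabla_xb$ with $\Gamma_s=I$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded. The process $\Gamma_t\Phi_{s,t}$ is a local martingale, and it is a true martingale by \eqref{eq:xibound}. Doob's inequality and (ii) give $\E|\Phi_{s,T}|^p=\infty$ from every $x\in E^\circ$ and $s<t_0$. Since $\sigma(x,s)$ is surjective,
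\[
\E\int_0^T|\Phi_{s,T}\,\sigma(X_s,s)|^p\,\dd s=\infty .
\]
The functions $g$ with $\E\int_0^T|\sigma^\top a_s|^p\dd s<\infty$ form a linear space. By the last display, it omits at least one coordinate function. \qed

\section{Proofs of Theorems~\ref{thm:smp} and~\ref{thm:am}}\label{app:smp}

Fix $p\in(1,2]$ with $p<p_*(\delta)$, and write $\|v\|_*=(\E\|v\|_2^p)^{1/p}$. By Lemma~\ref{lem:stab}, $\J$ is Lipschitz in this norm. By Theorem~\ref{thm:diff}, its derivative in a bounded direction $v$ is
\[
\ell(v)=\E\Big[\langle\nabla g(X_T),\xi_T\rangle+\int_0^T\big(\langle\nabla_xf,\xi_t\rangle+\langle\nabla_uf,v_t\rangle\big)\dd t\Big],
\]
where $\xi$ solves \eqref{eq:lin} with $\xi_0=0$. The functional $\ell$ is linear and satisfies $|\ell(v)|\le C\|v\|_*$, so it extends to all progressively measurable $v$ of finite norm. Approximating by bounded directions and using the Lipschitz property, we obtain, for admissible controls $u^\e$,
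\begin{equation}\label{eq:hadamard}
\Big\|\frac{u^\e-u}\e-v\Big\|_*\to0\quad\Longrightarrow\quad\frac{\J(u^\e)-\J(u)}\e\to\ell(v).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:smp}}

\paragraph{Step 1: the adjoint equation.} By \eqref{eq:abound}, $a_s$ is integrable on each event $\{\min_ih_i(X_s)\ge y\}$. Martingale representation gives $\dd\E[a_s|\F_t]=\sum_lZ_l\,\dd B^l$. On $[s,\tau_s)$, define $P_t$ by \eqref{eq:voc} with $\E[a_s|\F_t]$ in place of $a_s$. This is a continuous version of $\E[a_t|\F_t]$, so the definitions for different $s$ agree. The matrix $\Gamma_t=\Phi_{s,t}^{-\top}$ satisfies
\[
\dd\Gamma=\Big(-\nabla_xb^\top+\sum_lG_l^\top G_l^\top\Big)\Gamma\,\dd t-\sum_lG_l^\top\Gamma\,\dd B^l .
\]
It\^o's formula now gives \eqref{eq:bsde} with $Q_{\cdot l}=\Gamma Z_l-G_l^\top P$. The intervals $[s,\tau_s)$ with rational $s$ cover almost every $(t,\omega)$. We set $P$ and $Q$ equal to zero elsewhere.

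\paragraph{Step 2: the first variation.} For rational $s$ and an integer $M$, let $\tau$ be the minimum of $T$ and the first time $t\ge s$ at which
\[
\max_i1/h_i(X_t)+|P_t|+\int_s^t|Q|^2\ge M .
\]
Suppose that $v$ is bounded and vanishes outside $[s,\tau)$. By Lemma~\ref{lem:uniq}, $\xi$ vanishes up to time $s$, and vanishes identically on $\{\tau=s\}$. On $\{\tau>s\}$, the same lemma gives $\xi_t=\Phi_{s,t}\Phi_{s,\tau}^{-1}\xi_\tau$ for $t\ge\tau$. Conditioning on $\F_\tau$, we get
\[
\ell(v)=\E\Big[\langle P_\tau,\xi_\tau\rangle+\int_s^\tau\big(\langle\nabla_xf,\xi_t\rangle+\langle\nabla_uf,v_t\rangle\big)\dd t\Big].
\]
The coefficients of \eqref{eq:lin} are bounded on $[s,\tau)$. It\^o's formula for $\langle P,\xi\rangle$ therefore turns the last display into \eqref{eq:var}.

These countably many stochastic intervals cover almost every $(t,\omega)$. Let $\Sigma_j$ be the union of the first $j$ of them. By linearity, \eqref{eq:var} holds for $v\mathbf 1_{\Sigma_j}$ whenever $v$ is bounded. Taking for $v$ the unit vector in the direction of $\nabla_u\Ham$ shows that $\E\int|\nabla_u\Ham|\,\dd t\le C$. We can then let $j\to\infty$ for any bounded $v$. This proves \eqref{eq:var}. Part (i) follows by taking $v=(u'-u)\mathbf 1_\Sigma$, for progressively measurable sets $\Sigma$ and for $u'$ in a countable dense subset of $U$.

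\paragraph{Step 3: spike variations.} Suppose that $\sigma$ does not depend on the control, and fix $u'\in U$. Put $\Delta b_t=b(X_t,u',t)-b(X_t,u_t,t)$, and define $\Delta f_t$ in the same way. Both are bounded. Let $t<T$ be a Lebesgue point of $t\mapsto(\Delta b_t,\Delta f_t)\in L^2(\Omega)$. Let $\Sigma\in\F_t$ be an event on which $\min_ih_i(X_t)\ge y>0$.

Let $u^\e$ equal $u'$ on $[t,t+\e]\times\Sigma$ and $u$ elsewhere, and let $X^\e$ be its state. Let $\bar X^\e$ use the control $u$ and start from $X_t+\e\Delta b_t\mathbf 1_\Sigma$ at time $t$. Off $\Sigma$, both processes equal $X$. On $\Sigma$, outside an event whose probability is smaller than any power of $\e$, all three stay in $\{\min_ih_i\ge y/2\}$ during $[t,t+\e]$. The coefficients and the functions $h_i^q$ are Lipschitz on that set. So, in $L^2(\Omega)$,
\[
X^\e_{t+\e}-\bar X^\e_{t+\e}=\mathbf 1_\Sigma\int_t^{t+\e}(\Delta b_{t'}-\Delta b_t)\,\dd t'+O(\e^{3/2})=o(\e),
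\]
and likewise $h_i(X^\e_{t+\e})^q-h_i(\bar X^\e_{t+\e})^q=o(\e)$. By Lemma~\ref{lem:stab}, the expected costs of $X^\e$ and $\bar X^\e$ after time $t+\e$ differ by $o(\e)$. Applying Theorem~\ref{thm:diff} to $\bar X^\e$, we obtain
\[
0\le\J(u^\e)-\J(u)=\e\,\E\big[\mathbf 1_\Sigma\big(\Delta f_t+\langle P_t,\Delta b_t\rangle\big)\big]+o(\e).
\]
Varying $\Sigma$, $y$ and $u'$ in a countable dense set proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:am}}

\paragraph{Step 1: part (i).} Let $X^\e$ be the state under the feedback $u+\e v$. It is also the state of the closed-loop problem under the control $\e v(X^\e_t,t)$. Lemma~\ref{lem:stab} gives $\|v(X^\e,\cdot)-v(X,\cdot)\|_*\to0$. Apply \eqref{eq:hadamard} and \eqref{eq:var} to the closed-loop problem. By \eqref{eq:abound} and the tower property, we may replace $P_t$ by $a_t$. The result is \eqref{eq:bam}.

\paragraph{Step 2: the meaning of criticality.} Assume \eqref{eq:kl}. The state and both tangent flows after time $t$ can be constructed in the filtration generated by $X_t$ and the later increments of $B$. By uniqueness, $P_t=\E[a_t|\F_t]$ and $\tilde P_t=\E[\tilde a_t|\F_t]$ are functions of $X_t$. Hence $u$ is critical if and only if $u+\sigma^\top P=0$ almost everywhere. It is lean-critical if and only if $u+\sigma^\top\tilde P=0$ almost everywhere. By \eqref{eq:var}, an optimal feedback satisfies both conditions.

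Conversely, let $v$ be bounded and progressively measurable. Let $X^\e$ be the closed-loop state under the control $\e v$, and put $u^\e_t=u(X^\e_t,t)+\e v_t$. We claim that either condition implies
\begin{equation}\label{eq:stationary}
\J(u^\e)-\J(u^0)=o(\e).
\end{equation}
If $u$ is critical, this is \eqref{eq:var} for the closed-loop problem. If $u$ is lean-critical, then $\ell=0$ for the original problem. By \eqref{eq:conv} for the closed-loop problem, $(u^\e-u^0)/\e$ converges in $\|\cdot\|_*$. So \eqref{eq:hadamard} gives \eqref{eq:stationary}.

\paragraph{Step 3: identification of the law.} Write the realized cost of the feedback as
\[
\mathcal C(X)=\int_0^T\big(f_0+\tfrac12|u|^2\big)(X_t,t)\,\dd t+g(X_T)=V(X_0)+\int_0^T\langle Z_t,\dd B_t\rangle .
\]
Let $\mathcal E^\e$ be the stochastic exponential of $-\e\int\langle v,\dd B\rangle$ at time $T$. Pathwise uniqueness implies uniqueness in law, so Girsanov's theorem gives $\E[\mathcal C(X^\e)\mathcal E^\e]=\E\,\mathcal C(X)$. Since $\mathcal C(X^\e)\to\mathcal C(X)$ in $L^2$,
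\begin{align*}
\J(u^\e)-\J(u^0)&=\E\big[\mathcal C(X^\e)(1-\mathcal E^\e)\big]+\e\,\E\int_0^T\langle u,v\rangle\,\dd t+o(\e)\\
&=\e\,\E\int_0^T\langle Z+u,v\rangle\,\dd t+o(\e).
\end{align*}
By \eqref{eq:stationary}, $Z=-u$. Thus
\[
\int_0^T\langle u,\dd B\rangle+\frac12\int_0^T|u|^2\,\dd t=V(X_0)-\int_0^Tf_0\,\dd t-g(X_T).
\]
The left side is the logarithm of the Girsanov density, which proves \eqref{eq:tilt}.

Finally, let $u'$ be any admissible control, with state $X'$. The right side of \eqref{eq:tilt} has mean one under $\PP^{\mathrm{base}}$. Girsanov's theorem and Jensen's inequality give
\[
1=\E\exp\Big(V(X_0)-\int_0^T\big(f_0(X'_t,t)+\tfrac12|u_t'|^2\big)\dd t-g(X'_T)-\int_0^T\langle u',\dd B\rangle\Big)\ge e^{\J(u^0)-\J(u')}.
\]
Hence the feedback $u$ is optimal. \qed

\end{document}
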